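# Black-Box Variational Inference as Coin Tossing: A Short Proof of the Tight Gaussian Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Black-box variational inference (BBVI) fits an approximate posterior using noisy gradients. Hoffman & Ma (2020) proved that, for a $d$-dimensional Gaussian target, preconditioned BBVI reaches KL divergence $\epsilon$ in $\widetilde{\mathcal O}(d/\epsilon)$ iterations, and argued that this rate is tight. In this paper, we give a short, self-contained proof of their theorem. The upper bound follows from a one-step contraction and a scalar inequality. For tightness, we let a biased coin decide whether the noise cancels the gradient exactly, so that the algorithm cannot move until the rare side comes up. This argument needs no analysis of step sizes and no fourth or higher moments. It also proves more than the original: the lower bound holds directly in KL divergence, for every centered Gaussian target, and it matches the upper bound in dimension, accuracy, noise level and condition number.

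## 1. Introduction

Variational inference (VI) turns posterior inference into an optimization problem. In its black-box form (BBVI; Ranganath et al., 2014), the optimizer sees only random estimates of the gradient, and their noise limits its speed. Hoffman & Ma (2020, Theorem 1) quantified this limit for Gaussian targets. Their iteration count has the same form as a standard bound for the unadjusted Langevin algorithm, which supports their thesis that the two methods converge at similar speeds.

Their theorem has three parts: a mean-square bound, a high-probability guarantee in Kullback-Leibler (KL) divergence, and a tightness claim. The last is the hardest. It is argued from an exact variance formula for the score-function estimator, an eigenvalue perturbation bound, and two competing constraints on the step sizes.

We start from a simpler question: *for how long can unbiased noise of bounded variance keep the algorithm from moving at all?* The answer is a geometric waiting time, and it already matches the upper bound.

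We make two contributions:

- We prove all three parts of the theorem from scratch (appendix A). The only outside facts we use are Markov's inequality and the formula for the KL divergence between two Gaussians.
- We obtain tightness in every parameter of the stated rate. The original argument gives an $\Omega(d)$ bound on the time to halve the squared Frobenius error for one target.

The ingredients have precedents. The one-step contraction is standard for stochastic gradient descent (Moulines & Bach, 2011; Bottou et al., 2018), and Hoffman and Ma use it too. Quadratic bounds on the log-determinant are familiar from the theory of self-concordance (Nesterov, 2004). We take the idea of hiding the gradient behind a Bernoulli variable from Arjevani et al. (2023), who use it for non-convex lower bounds. Related arguments appear in mean estimation (Devroye et al., 2016) and in sampling (Ou & Wang, 2026). What we add is the observation that one such coin, acting along the lowest-precision direction of the target, replaces the whole tightness argument.

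## 2. Convergence of VI

In this section we fix the setting and state the theorem. The target is $p(\theta)\propto\exp(-\frac12\theta^\top\Lambda^*\theta)$ on $\mathbb R^d$, with $\Lambda^*\succ0$. We write $m=\sigma_{\min}(\Lambda^*)$ and $L=\sigma_{\max}(\Lambda^*)$. The variational family is $q(\theta|\Lambda)\propto\exp(-\frac12\theta^\top\Lambda\theta)$.

Up to a constant, the variational objective $\mathrm{KL}(q\|p)$ equals $\frac12(\mathrm{tr}(\Lambda^*\Lambda^{-1})+\log|\Lambda|)$. Multiplying its gradient by $\Lambda$ on both sides gives the preconditioned gradient
$$g(\Lambda)=\tfrac12(\Lambda-\Lambda^*).$$
As in Hoffman & Ma (2020), accuracy is measured by
$$K(\Lambda)=\mathrm{KL}\big(p(\theta)\,\|\,q(\theta|\Lambda)\big).$$
We set $K(\Lambda)=\infty$ when $\Lambda$ is not positive definite, so that such an output counts as a failure.

### 2.1. Convergence of "Black-Box" VI

The algorithm acts on symmetric matrices by
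$$\Lambda_{n+1}=\Lambda_n-h_n\hat g_n,\qquad \hat g_n=g(\Lambda_n)+\Delta_n. \tag{1}$$
The only assumption is that at every step the noise is unbiased and has bounded variance. For some $\delta>0$,
$$\mathbb E[\Delta_n\mid\Lambda_n]=0,\qquad \mathbb E\|\Delta_n\|_F^2\le V:=L^2d\delta^2. \tag{2}$$
These are equations 15 and 14 of Hoffman & Ma (2020). We write $e_n=\mathbb E\|\Lambda_n-\Lambda^*\|_F^2$ and take $e_0$ to be finite.

**Theorem 1.** *Fix any $\Lambda^*\succ0$, $\delta>0$, $\epsilon\in(0,1]$ and $\nu\in(0,1)$.*

*(i) Under assumption 2, the update in equation 1 with constant step size $h\in(0,2]$ satisfies*
$$e_n\le\left(1-\frac h2\right)^{2n}e_0+2hL^2d\delta^2.$$

*(ii) If in addition*
$$h\le\frac{\nu m^2}{8L^2\delta^2}\cdot\frac{\epsilon}{d}\qquad\text{and}\qquad n\ge\frac1h\log\frac{4e_0}{\nu m^2\epsilon},$$
*then $K(\Lambda_n)\le\epsilon$ with probability at least $1-\nu$.*

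*(iii) There are an initial point $\Lambda_0\succ0$ with $K(\Lambda_0)=2\epsilon$ and i.i.d. noise satisfying assumption 2 with the following property. For any step sizes, including adaptive ones, $K(\Lambda_n)\le\epsilon$ can hold with probability at least $1-\nu$ only if*
$$n\ge\frac{L^2\delta^2}{2m^2}\cdot\frac d\epsilon\cdot\log\frac1\nu.$$

Part (i) implies the original bound, which has exponent $n$ in place of $2n$. The restriction $h\le2$ is implicit in the original proof.

With the largest permitted step size and a fixed confidence level, part (ii) gives the original iteration count¹
$$\widetilde{\mathcal O}\left(\frac{\sigma_{\max}^2(\Lambda^*)\,\delta^2}{\sigma_{\min}^2(\Lambda^*)}\cdot\frac d\epsilon\right).$$
Part (iii) shows that this count is tight up to the logarithm. Decreasing step sizes remove the logarithm (appendix B).

¹ The step size printed in the original statement has $\sigma_{\min}(\Lambda^*)$ where we have its square. The original proof uses the square, as scale invariance requires.

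### 2.2. The Score-Function Estimator

Theorem 1 concerns all noise that satisfies assumption 2, so tightness calls for one bad member of that class. Hoffman and Ma instead examine a specific estimator, the average of $B$ independent copies of
$$v=\tfrac12\big(\Lambda-\Lambda\theta\theta^\top\Lambda\big)\log\frac{q(\theta|\Lambda)}{p(\theta)},\qquad\theta\sim q(\cdot|\Lambda), \tag{3}$$
on the target $\Lambda^*=I/4$. Our proof of Theorem 1 does not use this estimator, but its slowness also has a short explanation.

Equation 3 is undefined unless $\Lambda\succ0$, so a statement about it needs a stopping rule, which the original argument does not specify. Our rule is stricter than this minimum, since it also stops at ill-conditioned iterates.

**Proposition 1.** *Let $d\ge2$, $\Lambda^*=\lambda I$ and $\kappa\ge1$. Run equation 1 with this estimator, choosing each step size before its batch is drawn. Hold the iterate fixed once it is not positive definite or has condition number above $\kappa$. Then*
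$$e_n\ge\left(1-\frac{2\kappa^2Bn}{d(d-1)}\right)e_0.$$
*In particular, if $e_0>0$, $\kappa=\mathcal O(1)$ and $B=\mathcal O(d)$, then halving the mean squared error takes $\Omega(d)$ iterations.*

## 3. Implications

The table shows which parts of the original argument are no longer needed.

| Step | Hoffman & Ma (2020) | Appendix A |
|---|---|---|
| Mean-square bound | Unroll the recursion and sum the series | Subtract $2hV$ from the same recursion |
| Passage to KL | Log-determinant inequality, Cauchy-Schwarz, a bound on a difference of inverses, Weyl's theorem | One scalar inequality |
| Tightness | Exact score-function variance, Weyl's theorem, a second unrolling, upper and lower constraints on the step sizes, a separate example relating norms to KL | The probability that $n$ coin tosses all land on the likely side |

The first saving is minor, and the third is the substantial one. A lower bound on a second moment has to follow the error through every possible step-size schedule. Even then it does not by itself bound the failure probability, because a large second moment can come from a rare event. An iterate that has not moved avoids both problems: the step sizes have only multiplied zero, and the KL divergence is known exactly.

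Other routes in the literature also take more work. Wu & Gardner (2024) and Guilmeau et al. (2026) analyze natural-gradient VI in greater generality through stochastic mirror descent. They measure noise by Bregman variances, so their hypotheses differ from assumption 2. Lower bounds for strongly convex stochastic optimization have been proved by reduction to hypothesis testing (Agarwal et al., 2012), by optimizing a mean-square recursion over step sizes (Nguyen et al., 2019), and by binomial anti-concentration (Harvey et al., 2019). Theorem 1 needs none of these tools.

## 4. Discussion

The rate in Theorem 1 is the inverse of a signal-to-noise ratio. At KL divergence of order $\epsilon$, the squared norm of the gradient can be of order $m^2\epsilon$. Noise of variance $V$ can hide such a gradient for about $V/(m^2\epsilon)$ steps, and averaging over that many steps recovers it.

Like the original theorem, our tightness claim treats the confidence level as fixed. The upper and lower bounds depend differently on $\nu$. The claim is also a worst-case statement under assumption 2. It does not rule out faster rates for estimators whose noise vanishes at the optimum, such as that of Roeder et al. (2017).

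## A. Proof of the convergence theorem

We first write the KL divergence in scalar form. Let $x_1,\dots,x_d$ be the eigenvalues of $(\Lambda^*)^{-1/2}(\Lambda-\Lambda^*)(\Lambda^*)^{-1/2}$, so that $\sum_ix_i^2\le\|\Lambda-\Lambda^*\|_F^2/m^2$. If every $x_i>-1$, then $\Lambda\succ0$, and the Gaussian KL formula reads
$$K(\Lambda)=\sum_{i=1}^d\varphi(x_i),\qquad \varphi(x)=\frac{x-\log(1+x)}2=\int_0^x\frac{s\,ds}{2(1+s)}. \tag{4}$$
Bounding the denominator in the integral gives
$$\varphi(x)\le x^2\quad\text{for }x\ge-\tfrac34,\qquad\quad \varphi(x)\ge\tfrac14x^2\quad\text{for }-1<x\le0. \tag{5}$$

### A.1. Upper Bounds

**Proof of Theorem 1(i)** By equation 1, $\Lambda_{n+1}-\Lambda^*=(1-\frac{h_n}2)(\Lambda_n-\Lambda^*)-h_n\Delta_n$. By assumption 2, the cross term in the squared norm has mean zero, so for deterministic step sizes
$$e_{n+1}\le\left(1-\tfrac{h_n}2\right)^2e_n+h_n^2V. \tag{6}$$
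For $h_n=h\in(0,2]$ we have $1-(1-\frac h2)^2\ge\frac h2$, and hence
$$e_{n+1}-2hV\le\left(1-\tfrac h2\right)^2(e_n-2hV).$$
Iterating this inequality proves the claim. □

**Proof of Theorem 1(ii)** Since $(1-\frac h2)^{2n}\le\exp(-hn)$, each term in the bound of part (i) is at most $\nu m^2\epsilon/4$. Thus $e_n\le\nu m^2\epsilon/2$. By Markov's inequality, $\|\Lambda_n-\Lambda^*\|_F^2\le m^2\epsilon/2$ with probability at least $1-\nu$.

On this event $\sum_ix_i^2\le\epsilon/2<(3/4)^2$, so every $x_i>-3/4$. Equations 4 and 5 give $K(\Lambda_n)\le\sum_ix_i^2\le\epsilon$. □

### A.2. Tightness

**Proof of Theorem 1(iii)** As $t$ runs over $[0,1)$, $\varphi(-t)$ increases continuously from $0$ to $\infty$. Choose $t$ with $\varphi(-t)=2\epsilon$. By equation 5, $t^2\le8\epsilon$. Let $u$ be a unit eigenvector of $\Lambda^*$ with eigenvalue $m$, and set
$$\Lambda_0=\Lambda^*-tm\,uu^\top,\qquad r=\frac{\|g(\Lambda_0)\|_F^2}{V}=\frac{t^2m^2}{4V}\le\frac{2m^2\epsilon}{V}.$$
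By equation 4, $\Lambda_0\succ0$ and $K(\Lambda_0)=2\epsilon$.

Take the noise to be $\Delta_n=\xi_n\,g(\Lambda_0)$, where the $\xi_n$ are independent and
$$\xi_n=\begin{cases}-1&\text{with probability }1/(1+r),\\ 1/r&\text{with probability }r/(1+r).\end{cases}$$
Then $\mathbb E\xi_n=0$ and $\mathbb E\xi_n^2=1/r$, so assumption 2 holds.

If $\xi_0=\dots=\xi_{n-1}=-1$, then by induction each of the first $n$ gradient estimates is zero. In that case $\Lambda_n=\Lambda_0$, whatever the step sizes. Therefore
$$\mathbb P\big(K(\Lambda_n)>\epsilon\big)\ge(1+r)^{-n}\ge\exp\left(-\frac{2m^2\epsilon\,n}{V}\right).$$
The right side is at most $\nu$ only if $n\ge\frac{V}{2m^2\epsilon}\log\frac1\nu$. □

This completes the proof of Theorem 1.

## B. Proofs of the additional results

Nothing in this appendix is needed for Theorem 1.

**Removing the logarithm** Hoffman and Ma remark that decreasing step sizes remove the logarithmic factor. To verify this, take $h_n=2/(n+1)$. Equation 6 becomes $(n+1)^2e_{n+1}\le n^2e_n+4V$, so $e_n\le4V/n$ for $n\ge1$. The proof of part (ii) uses only $e_n\le\nu m^2\epsilon/2$, and so applies once $n\ge8V/(\nu m^2\epsilon)$. For fixed $\nu$, this matches part (iii) up to a constant.

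**Other initial points** The lower bound does not depend on starting near the target. Keep the noise of section A.2, and write $\bar\Lambda=\Lambda^*-tm\,uu^\top$. From any initial point, the update is
$$\Lambda_{n+1}=\left(1-\tfrac{h_n}2\right)\Lambda_n+\tfrac{h_n}2\left(\Lambda^*+\xi_n\,tm\,uu^\top\right).$$
If $h_n\in[0,2]$ and $\Lambda_0\succ0$, every iterate is therefore positive definite.

If also $\Lambda_0\preceq\bar\Lambda$, then $\Lambda_n\preceq\bar\Lambda$ whenever the first $n$ coins equal $-1$. In that case some $x_i\le-t$, and $K(\Lambda_n)\ge\varphi(-t)=2\epsilon$ because $\varphi\ge0$. The same lower bound follows. For example, it holds from $\Lambda_0=\Lambda^*/2$ for every $\epsilon\le1/32$.

**Proof of Proposition 1** Let $\gamma=2\kappa^2B/(d(d-1))$. We may assume $\gamma<1$, since otherwise the claim is trivial. Condition on the past and on the step size $h$, at an iterate $\Lambda$ where the run has not stopped. Choose an orthonormal basis in which $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, and write $\theta=\Lambda^{-1/2}z$ with $z$ standard normal. Then
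$$f:=\log\frac{q(\theta|\Lambda)}{p(\theta)}=\text{const}-\frac12\sum_ka_kz_k^2,\qquad a_k=\frac{\lambda_k-\lambda}{\lambda_k}.$$
The entries of equation 3 are $v_{ii}=\frac12\lambda_i(1-z_i^2)f$ and, for $i\ne j$, $v_{ij}=-\frac12\sqrt{\lambda_i\lambda_j}\,z_iz_jf$. Their means are $\frac12\lambda_ia_i$ and $0$, so $\mathbb Ev=g(\Lambda)$.

Fix $i\ne j$. Weighting the law of $z$ by $z_i^2z_j^2$ gives another product probability measure. Under it, $z_i^2$ and $z_j^2$ are $\chi^2_3$ and the other squares are $\chi^2_1$, so each square has variance at least $2$. The second moment of $f$ under this measure is at least its variance, which gives $\mathbb E[z_i^2z_j^2f^2]\ge\frac12\sum_ka_k^2$. Hence
$$\mathrm{Var}(v_{ij})\ge\frac{\lambda_i\lambda_j}8\sum_k\frac{(\lambda_k-\lambda)^2}{\lambda_k^2}\ge\frac{\|\Lambda-\Lambda^*\|_F^2}{8\kappa^2}.$$

Summing over the $d(d-1)$ off-diagonal entries and dividing by $B$, we find that the noise has variance at least $\|\Lambda-\Lambda^*\|_F^2/(4\gamma)$. It follows that
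$$\mathbb E\|\Lambda-h\hat g-\Lambda^*\|_F^2\ge\left(1-h+\frac{h^2}{4\gamma}\right)\|\Lambda-\Lambda^*\|_F^2\ge(1-\gamma)\|\Lambda-\Lambda^*\|_F^2.$$
A stopped iterate keeps its error, so $e_{n+1}\ge(1-\gamma)e_n$ for every $n$. We conclude that $e_n\ge(1-\gamma)^ne_0\ge(1-n\gamma)e_0$. □
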